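# Quantization + Projection: A Short Proof of the SS1 Variance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic quantization and hashed projection both compress vectors while preserving inner products in expectation. The main theorem of the Sketch Structured Transform (SS1) paper bounds the variance of each method, and of quantization followed by projection. Its setting is two vectors in the unit ball, with independently rounded coordinates and an independent feature-hashing sketch. We give a short, self-contained proof in the same setting. One second-moment inequality, applied to each vector in turn, handles quantization and the combination together, with no expansion into error terms. The sketch enters this step only through the expected size of the bucket containing a coordinate. The proof also identifies the best constant in the projection bound, $2-2/n$ in dimension $n\ge2$, and the inputs that attain the quantization bound.

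## 1 Introduction

A vector can be compressed by storing fewer bits per coordinate or by storing fewer coordinates. Either method loses accuracy when pushed far, which makes it attractive to use a moderate amount of both. Saedi, Desai, Walia, Lee, Zhou and Shrivastava [1] support this strategy with a theorem. They bound the variance of inner products by a quantity $Q$ under quantization and by a quantity $P$ under projection from $n$ to $m$ dimensions. For the combination they obtain $(1+n/m)Q+P$.

Their proof [1, Appendix F.3], the only earlier one we know, proceeds by expansion. It splits the quantization error into three terms and eliminates their covariances. It then splits the combined error into four terms and eliminates covariances again. Finally, it substitutes the rounded vectors into the quartic formula for the projection variance, averages, and bounds a double sum, in which $Q$ reappears.

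The key idea here is to hold the sketch fixed and remove the rounding from one vector at a time. The estimator is linear in that vector, so each removal needs only the variance of a sum of independent variables. For the setting of [1], recalled in Section 2.1, this gives the following.

- **One argument replaces both expansions.** The quantity $Q$ is derived once. Quantization alone is the case in which the sketch is the identity.
- **The interaction is a count.** The factor multiplying $Q$ is the expected number of coordinates in a given coordinate's bucket. The quartic formula is never applied to rounded vectors.
- **The theorem is recovered in full.** We obtain all three bounds and the equality cases behind their tightness, with the explicit constant $k=2-2/n$ for $n\ge 2$.

The whole proof consists of Section 3 and Appendix A.1. It relies on no result from the works cited below.

## 2 Related Work and Background

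**Hashed projection:** The projection is CountSketch [2], also known as feature hashing. Its inner product variance is computed by Weinberger et al. [3, Lemma 2]. That part of our proof is the standard calculation, included for completeness and followed by Cauchy–Schwarz.

**Stochastic quantization:** Unbiased rounding and its variance bound are standard; see, for example, [4]. Conditioning on a random transform so that coordinate errors add in variance is also familiar. Lin, Mirrokni and Woodruff [5, Proposition 3.3] use it for one vector quantized after a Hadamard transform. Replacing inputs one at a time is the usual hybrid argument.

**Combining compression methods:** The closest idea we know is the composition rule of Horváth et al. [6], by which the second-moment factors of unbiased compressors multiply. That rule concerns the norm of one vector, whereas here two vectors share a sketch. Sketches have also been combined with sampling [7] and with $b$-bit minwise hashing [8]. In compressed sensing, the amplification of input noise by roughly $n/m$ is known as noise folding [9]. Our contribution is to arrange these familiar ideas into a shorter proof of the theorem of [1].

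### 2.1 Background required for the theorem

Fix integers $n\ge2$, $1\le m\le n$ and $b\ge1$, and vectors $\mathbf x,\mathbf y\in\mathbb R^n$ of Euclidean norm at most $1$. If the original precision is $F$ bits, the nominal compression factors are $c_q=b/F$ and $c_p=m/n$. The model is that of [1, Appendix F.3], with its independence assumptions written out.

**Quantization:** Divide $[-1,1]$ into bins of width $w=2/2^b$. A number $t$ in the bin $[\ell,\ell+w]$ is rounded to $\ell+w$ with probability $p=(t-\ell)/w$, and to $\ell$ otherwise. The result has mean $t$ and variance

$$w^2p(1-p)\le s:=4^{-b}. \tag{1}$$

Equality holds exactly when $t$ is a *midpoint* of a bin, that is, an odd multiple of $2^{-b}$. Let $X,Y$ be obtained from $\mathbf x,\mathbf y$ by rounding all $2n$ coordinates independently.

**Projection:** Let $h:\{1,\dots,n\}\to\{1,\dots,m\}$ be random, with $\Pr(h(i)=h(j))=1/m$ for $i\ne j$. Let $g_1,\dots,g_n$ be independent uniform signs. The map $h$, the signs and the rounding are mutually independent. The sketch of a vector $\mathbf u$ stores $\sum_{i:h(i)=a}g_iu_i$ in bucket $a$. The inner product of two sketches is therefore $\mathbf u^\top\mathbf A\mathbf v$, where

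$$A_{ij}=g_ig_j\,\mathbf 1\big(h(i)=h(j)\big). \tag{2}$$

**The three variances:** The quantities to be bounded are

$$V_q=\operatorname{Var}(X^\top Y),\qquad V_p=\operatorname{Var}(\mathbf x^\top\mathbf A\mathbf y),\qquad V_{pq}=\operatorname{Var}(X^\top\mathbf AY).$$

All three estimators have mean $\langle\mathbf x,\mathbf y\rangle$, since $\mathbf E\mathbf A=\mathbf I$.

## 3 Rounding One Vector at a Time

**Single vector:** For fixed $\mathbf v$, the sum $\langle X,\mathbf v\rangle$ has mean $\langle\mathbf x,\mathbf v\rangle$ and variance $\sum_iv_i^2\operatorname{Var}X_i\le s\|\mathbf v\|^2$. Hence, for any random $\mathbf v$ independent of $X$,

$$\mathbf E\langle X,\mathbf v\rangle^2\le\mathbf E\langle\mathbf x,\mathbf v\rangle^2+s\,\mathbf E\|\mathbf v\|^2. \tag{3}$$

The same holds for $Y$ and $\mathbf y$.

**Two vectors:** Let $\mathbf M$ be a symmetric random matrix, independent of $(X,Y)$, with $\mathbf E[\mathbf M^2]=\rho\mathbf I$. Thus $\mathbf E\|\mathbf M\mathbf u\|^2=\rho\|\mathbf u\|^2$ for every fixed $\mathbf u$. Apply (3) to $X$ with $\mathbf v=\mathbf MY$, and then to $Y$ with $\mathbf v=\mathbf M\mathbf x$:

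$$
\begin{aligned}
\mathbf E(X^\top\mathbf MY)^2
&\le\mathbf E(\mathbf x^\top\mathbf MY)^2+s\rho\,\mathbf E\|Y\|^2\\
&\le\mathbf E(\mathbf x^\top\mathbf M\mathbf y)^2+s\rho\|\mathbf x\|^2+s\rho\,\mathbf E\|Y\|^2 .
\end{aligned}\tag{4}
$$

By (1), $\mathbf E\|Y\|^2\le\|\mathbf y\|^2+ns$. The variables $X^\top\mathbf MY$ and $\mathbf x^\top\mathbf M\mathbf y$ have the same mean. Subtracting its square gives

$$\boxed{\ \operatorname{Var}(X^\top\mathbf MY)\le\operatorname{Var}(\mathbf x^\top\mathbf M\mathbf y)+\rho\left(s\|\mathbf x\|^2+s\|\mathbf y\|^2+ns^2\right).\ } \tag{5}$$

The only inequality used was (1). So (5) is an equality whenever all coordinates of $\mathbf x$ and $\mathbf y$ are midpoints.

## 4 Theoretical aspects of Quantization + Projection

**The main theorem:** The following is [1, Theorem 1], with its constant $k$ and its tightness claim made explicit.

**Theorem 1** *In the setting of Section 2.1, let $k=2-2/n\in[1,2]$ and*

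$$Q(c)=\frac{2}{2^{2cF}}+\frac{n}{2^{4cF}},\qquad P(c)=\frac{k}{cn}.$$

*For all $\mathbf x,\mathbf y$ of norm at most $1$,*

$$V_q\le Q(c_q),\qquad V_p\le P(c_p), \tag{6}$$

$$V_{pq}\le Q(c_q)\left(1+\frac{n-1}{m}\right)+P(c_p)\le Q(c_q)\left(1+\frac1{c_p}\right)+P(c_p). \tag{7}$$

*The projection bound is attained for every $n\ge2$ and every $m$. The quantization bound is attained exactly when $\mathbf x,\mathbf y$ are unit vectors whose coordinates are all midpoints. When $n=4^b$, a single input attains both bounds in (6) and the first bound in (7).*

The theorem is best read through (5), whose last parenthesis is at most $2s+ns^2=Q(c_q)$. The choice $\mathbf M=\mathbf I$ describes quantization. The choice $\mathbf M=\mathbf A$ describes the combination, and there $\rho$ counts a coordinate together with the $(n-1)/m$ others expected to collide with it. The details are in Appendix A.1.

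The factor $1+(n-1)/m$ also appears in [1, Equation 73]. The midpoint condition is the sense in which [1, Equations 56–57] calls the quantization bound tight.

**The structured SS1 hash:** Since (5) uses so little about the sketch, it also covers the coalesced hash of the SS1 layer. Let $r=n/m$ be an integer, and let $B_K$ divide $m$. Split the coordinates into chunks of size $B_K$, and the chunks into supergroups of $r$ chunks. Each supergroup has its own $B_K$ buckets. Each of its chunks is mapped onto these buckets by an independent uniform cyclic shift.

**Theorem 2** *In Section 2.1, replace $h$ by this coalesced hash. Draw independent uniform signs either once per coordinate or, as in [1, Algorithm 1], once per chunk. Then the variances for this sketch satisfy*

$$V_{pq}\le V_p+Q(c_q)/c_p .$$

Appendix A.2 gives the proof and also recovers [1, Theorem 2]. Neither result is needed for Theorem 1.

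**Limitations:** The bound $Q$ is valid in every dimension but is not always attainable. For example, when $n>4^b$, every vector of midpoints has norm greater than $1$. This restriction on tightness applies equally to the statement in [1]. Also, Theorem 2 does not assert that $V_p\le P(c_p)$ for the coalesced hash. Both theorems concern inner products and give no guarantee for a trained network.

## 5 Conclusion

The quantization bound and the combined bound of [1] are two instances of one inequality, obtained by removing the rounding from each vector in turn. Beyond the classical variance of the sketch, the combination requires only an expected bucket size.

## A Theoretical Results

### A.1 Proof of Theorem 1

**Quantization:** Take $\mathbf M=\mathbf I$ and $\rho=1$ in (5). This gives $V_q\le2s+ns^2=Q(c_q)$.

**Projection:** By (2),

$$\mathbf x^\top\mathbf A\mathbf y=\langle\mathbf x,\mathbf y\rangle+\sum_{i<j}A_{ij}(x_iy_j+x_jy_i).$$

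The entries $A_{ij}$ with $i<j$ have mean $0$ and second moment $1/m$. They are orthogonal, because the product of two different ones contains a sign that occurs only once. Hence

$$mV_p=\sum_{i<j}(x_iy_j+x_jy_i)^2=\|\mathbf x\|^2\|\mathbf y\|^2+\langle\mathbf x,\mathbf y\rangle^2-2\sum_ix_i^2y_i^2. \tag{8}$$

Cauchy–Schwarz gives $\sum_ix_i^2y_i^2\ge\langle\mathbf x,\mathbf y\rangle^2/n$ and $\langle\mathbf x,\mathbf y\rangle^2\le1$. Since $n\ge2$,

$$mV_p\le1+(1-2/n)\langle\mathbf x,\mathbf y\rangle^2\le k,$$

which is $V_p\le P(c_p)$.

**Combined:** Let $N_i$ be the number of coordinates in the bucket of $i$. By (2),

$$(\mathbf A^2)_{ij}=g_ig_j\sum_l\mathbf 1\big(h(i)=h(l)=h(j)\big)=N_iA_{ij}. \tag{9}$$

Off the diagonal, the signs make the mean zero. On the diagonal, the mean is $\mathbf EN_i=1+(n-1)/m$. So (5) applies to $\mathbf M=\mathbf A$ with $\rho=1+(n-1)/m$ and yields $V_{pq}\le V_p+\rho\,Q(c_q)$. This proves (7).

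**Tightness:** The input $\mathbf x=\mathbf y=n^{-1/2}(1,\dots,1)$ makes (8) equal to $k$.

Unit vectors of midpoints give equality in (5), so for them $V_q=Q(c_q)$ and $V_{pq}=V_p+\rho\,Q(c_q)$. When $n=4^b$, the input above is of this kind and attains all three bounds.

Conversely, (4) with $\mathbf M=\mathbf I$ gives $V_q\le s+s\,\mathbf E\|Y\|^2$. Thus $V_q=Q(c_q)$ forces $\mathbf E\|Y\|^2\ge1+ns$. By (1), $\mathbf y$ is then a unit vector of midpoints, and by symmetry so is $\mathbf x$. ∎

### A.2 Proof of Theorem 2

Every bucket contains exactly $r$ coordinates, so (9) reads $\mathbf A^2=r\mathbf A$. Distinct coordinates can collide only if they lie in different chunks. Their signs are then independent under either sign rule, so $\mathbf E\mathbf A=\mathbf I$. Apply (5) with $\mathbf M=\mathbf A$ and $\rho=r=1/c_p$. ∎

**The role of $B_K$:** With one sign per coordinate, the orthogonality used for (8) gives

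$$V_p=\sum_{i\ne j}\Pr\big(h(i)=h(j)\big)\left(x_i^2y_j^2+x_iy_ix_jy_j\right).$$

The probability is $1/B_K$ if $i,j$ lie in different chunks of one supergroup, and $0$ otherwise. Each $i$ has $(r-1)B_K$ such partners. Averaging over a uniform permutation of the coordinates therefore replaces the probability by $(r-1)/(n-1)$, which does not depend on $B_K$. These are the two formulas of [1, Theorem 2].
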